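# The Exact Price of Adaptivity in Stable Active Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

An active experiment uses the outcomes seen so far to decide which units to randomize next. For a linear treatment effect model with $d$ features and budget $B$, existing theory gives two very different guarantees at a fixed covariate value. Self-normalized bounds pay a factor $d$ in squared error. Central limit theorems pay nothing, provided that $d$ is fixed and the design stabilizes. We determine the law that connects them. If the running information matrix stays within a factor $1\pm\delta$ of a fixed matrix, then the minimax price of adaptivity is $d^{(1+o(1))\delta}$, and it converges to exactly $e^{\rho}$ when $\delta\ln d\to\rho$. Efficient inference under all such designs is therefore possible if and only if $\delta=o(1/\ln d)$, whereas least squares can fail as soon as $\delta\gg d^{-1/2}$. The upper bound comes from an explicit estimator that does not use the acquisition rule. The lower bound holds for every estimator, even when the rule is known and the outcomes are binary.

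## 1 Introduction

Decisions about whom to treat rest on the conditional average treatment effect (CATE). Observational logs are large but may be confounded, and randomized controlled trials (RCTs) are reliable but costly. Gao et al. (2026) combine the two by letting the log, together with models refitted during the trial, select the units to enroll. Identification then rests on randomization alone.

Their analysis of a linear CATE model with $d$ features gives two guarantees for the effect $\tau(x)$ at a given covariate value. A finite-sample bound controls the error by about $\sqrt d$ standard errors. A central limit theorem removes the factor $\sqrt d$, assuming that $d$ is fixed and that the normalized information matrix converges. But learned representations are large, and an adaptive design is only ever approximately stable. This leaves a basic question: *how much of the budget does an approximately stable active experiment lose to adaptivity?*

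The known results cover the extremes. For unrestricted designs, every estimator can lose a factor of order $d$ or more in squared error (Khamaru et al., 2021). For stable designs, the available theory uses least squares or a one-step correction of it (Lai and Wei, 1982; Shen et al., 2026). At relative instability $\delta$, the bound on their remainder is of order $\delta\sqrt d$ standard errors. This suggests that stability is useful only at precision $d^{-1/2}$.

We show that precision $1/\ln d$ is what matters, and we find the loss at every precision. In the worst case, a $\delta$-stable experiment with $B$ units is worth about $Bd^{-\delta}$ units of a fixed design. For example, keeping the eigenvalues of the whitened running information matrix in a band with ratio two costs a factor $d^{1/3+o(1)}$. Our contributions are the following.

**(i)** We construct a *barrier estimator* whose finite-sample error is that of a fixed design with $\lfloor Bd^{-\delta}\rfloor$ units, up to a factor $1+O(\delta)$.

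**(ii)** We prove that it is asymptotically normal with the usual sandwich variance whenever $\delta\ln d\to0$. The limiting design need not be known.

**(iii)** We prove a lower bound for all estimators that matches both the exponent $\delta$ and, when $\delta\ln d$ converges, the leading constant.

Section 2 sets up the problem, Section 3 describes the estimator, Section 4 states the results, and Section 5 concludes. Appendix A discusses related work and Appendix B contains the proofs.

## 2 Problem Formulation

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\preceq$ for the semidefinite order, and $e_i$ for the coordinate vectors. TV is total variation distance and $\Phi$ is the standard normal distribution function. Each unit has covariates $X$ and potential outcomes $Y(0),Y(1)\in[0,1]$, and $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$.

**Active experimentation protocol.** At steps $t=1,\dots,B$, an acquisition rule selects a new unit $X_t$ from a pool. The unit receives $T_t\sim\mathrm{Bern}(p_t)$, and $Y_t=Y_t(T_t)$ is recorded. The history $\mathcal F_{t-1}$ contains the observational log, the pool covariates, the earlier trial data, and the randomness used by the rule. The log may have any size and may be arbitrarily confounded.

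**Assumption 2.1 (Predictable randomized design).** Both $X_t$ and $p_t$ are $\mathcal F_{t-1}$-measurable, and $p_t$ is bounded away from $0$ and $1$. Given $\mathcal F_{t-1}$, the treatment is independent of the potential outcomes, and $Y_t(1)-Y_t(0)$ has mean $\tau(X_t)$.

**Assumption 2.2 (Linear effects).** There are a known map $\phi$ and an unknown $\theta\in\mathbb R^d$ with $\tau(x)=\phi(x)^\top\theta$.

Put $\phi_t=\phi(X_t)$ and $V_t=\sum_{j\le t}\phi_j\phi_j^\top$. The pseudo-outcome satisfies
$$
\widetilde Y_t:=\frac{(T_t-p_t)(Y_t-\frac12)}{p_t(1-p_t)}=\phi_t^\top\theta+\varepsilon_t,\qquad \mathbb E[\varepsilon_t\mid\mathcal F_{t-1}]=0 .
$$
Let $\sigma^2$ be a constant upper bound on $\sigma_t^2=\mathbb E[\varepsilon_t^2\mid\mathcal F_{t-1}]$. When $p_t=1/2$ we have $|\widetilde Y_t|\le1$, so we may take $\sigma=1$. The least squares estimator is $\hat\theta=V_B^{-1}\sum_t\phi_t\widetilde Y_t$.

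**Definition 2.3 (Stable design).** Let $\Sigma\succ0$ be deterministic and let $\delta\in(0,1)$. The design is *$\delta$-stable from time $b$* if, almost surely,
$$
(1-\delta)\Sigma\preceq V_t/t\preceq(1+\delta)\Sigma\qquad\text{for all } b\le t\le B. \tag{1}
$$

This is a quantitative form of the assumption that $V_t/t$ converges. It places no restriction on individual selections, which may be deterministic functions of past outcomes. It also covers designs that are merely well conditioned along the way: a band $\kappa_1\Sigma\preceq V_t/t\preceq\kappa_2\Sigma$ becomes (1) after rescaling $\Sigma$, with $\delta=(\kappa_2-\kappa_1)/(\kappa_2+\kappa_1)$.

**Objective.** Fix a target $x_\star$ with $u=\phi(x_\star)\ne0$, and put $\nu^2=u^\top\Sigma^{-1}u$. Fix $\alpha\in(0,1/2)$ and let $z=\Phi^{-1}(1-\alpha)$.

An *experiment* $\mathcal E$ consists of a pool, a feature map, a target, a matrix $\Sigma$ and an acquisition rule, with $p_t=1/2$. Let $\mathfrak E(d,B,\delta)$ be the set of experiments that are $\delta$-stable from time $B/d$ and satisfy $\phi_t^\top\Sigma^{-1}\phi_t\le4d$.

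Let $L(\mathcal E)$ be the infimum of all $L$ for which some estimator $\hat\tau$ satisfies
$$
\mathbb P(\hat\tau-\tau(x_\star)>L)\le\alpha\quad\text{and}\quad\mathbb P(\hat\tau-\tau(x_\star)<-L)\le\alpha
$$
under every law obeying Assumptions 2.1 and 2.2. The estimator may be randomized and may depend on $\mathcal E$. Thus $L(\mathcal E)$ is the optimal half-length of a fixed-length, equal-tailed confidence interval.

For a fixed design with $V_B=B\Sigma$, the normal approximation gives the half-length $z\nu/\sqrt B$. We define the **price of adaptivity** as
$$
\Pi(d,B,\delta)=\sup_{\mathcal E\in\mathfrak E(d,B,\delta)}\frac{B\,L(\mathcal E)^2}{z^2\nu^2}.
$$

## 3 Methodology

Least squares weights each outcome by a quantity that depends on later selections, and hence on that outcome itself. Online debiasing (Deshpande et al., 2018) uses predictable weights $a_t$ instead. It applies least squares only to the part of the target that these weights leave unmatched, namely $r_B=u-\sum_ta_t\phi_t$. The task is to make $r_B$ very small while keeping $\sum_ta_t^2$ close to its minimum.

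Our weights invert the gap between the information collected so far and the ceiling $(1+\delta)t\Sigma$ allowed by (1).

**Algorithm 1 (Barrier estimator).**

*Input:* the data $(\phi_t,\widetilde Y_t)_{t\le B}$, the target $u$, the matrix $\Sigma$, and the tolerance $\delta$.

1. Set $B_0=\lfloor Bd^{-\delta}\rfloor$ and $r_0=u$.
2. For $t=1,\dots,B$, set
$$
w_t=\begin{cases}\big((1+\delta)B_0\Sigma\big)^{-1}u,&t\le B_0,\\[2pt] \big((1+\delta)t\Sigma-V_{t-1}\big)^{-1}r_{t-1},&t>B_0,\end{cases}
\qquad a_t=\phi_t^\top w_t,\qquad r_t=r_{t-1}-a_t\phi_t .
$$
3. Return $\hat\tau=\sum_{t=1}^Ba_t\widetilde Y_t+r_B^\top\hat\theta$.

The first $B_0$ units receive the weights of a fixed design, and the later units correct the mismatch. Enrolling a unit changes the gap matrix and the residual in ways that cancel, whichever unit is chosen. Only the rise of the ceiling changes $w_t$, and that change is always a contraction.

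## 4 Theoretical Analysis

We give a finite-sample bound, then a central limit theorem, and finally the exact price of adaptivity.

### 4.1 Finite-sample error bound

By construction, $\sum_ta_t\phi_t+r_B=u$. Hence
$$
\hat\tau-\tau(x_\star)=\sum_{t=1}^Ba_t\varepsilon_t+R,\qquad R=r_B^\top(\hat\theta-\theta), \tag{2}
$$
and the sum is a martingale.

**Theorem 4.1 (Effective budget).** *Let Assumptions 2.1 and 2.2 hold. Suppose that the design is $\delta$-stable from time $B_0$ and that $\delta^2B_0\ge1$. Then*
$$
\sum_{t=1}^Ba_t^2\le\frac{\nu^2}{B_0}\quad\text{almost surely},\qquad (\mathbb ER^2)^{1/2}\le\frac{6\delta}{1-\delta}\,\frac{\sigma\nu}{\sqrt{B_0}} .
$$
*Consequently,*
$$
\Big(\mathbb E\big(\hat\tau-\tau(x_\star)\big)^2\Big)^{1/2}\le\Big(1+\frac{6\delta}{1-\delta}\Big)\frac{\sigma\nu}{\sqrt{\lfloor Bd^{-\delta}\rfloor}} .
$$

The dimension enters only through the effective budget. The bound requires no sparsity, no model for the baseline outcome, and no randomness in the selection of units.

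### 4.2 Asymptotic normality in growing dimension

**Theorem 4.2 (Normality at logarithmic precision).** *Let Assumptions 2.1 and 2.2 hold with $\sigma$ fixed and $d\to\infty$. Suppose that the design is $\delta$-stable from an integer time $b=o(B)$, with $\delta\ln d\to0$ and $\delta^2B\to\infty$. Then*
$$
\hat\tau-\tau(x_\star)=\frac1B\sum_{t=1}^Bu^\top\Sigma^{-1}\phi_t\,\varepsilon_t+o_P(\nu/\sqrt B). \tag{3}
$$
*If $\Sigma$ is unknown, then (3) holds for Algorithm 1 run on units $b+1,\dots,B$ with matrix $V_b/b$ and tolerance $3\delta$.*

*Suppose also that $(B\nu^2)^{-1}\sum_t(u^\top\Sigma^{-1}\phi_t)^2\sigma_t^2$ converges in probability to a constant $\omega^2>0$, and that the conditional Lindeberg condition holds. Then $\sqrt B(\hat\tau-\tau(x_\star))/\nu\Rightarrow\mathcal N(0,\omega^2)$.*

The leading term in (3) is the one that least squares has in fixed dimension, so the sandwich variance is unchanged. The condition $\delta^2B\to\infty$ costs nothing, because $d\le B$ and $\delta$ may be enlarged.

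### 4.3 Minimax lower bound and optimality

The following is our main result.

**Theorem 4.3 (Price of adaptivity).** *Fix $\bar\delta<1$. Let $d\to\infty$, with $B\ge d^4$ and $1/d\le\delta\le\bar\delta$.*

*(i) If $\delta\ln d\to\rho\in[0,\infty)$, then $\Pi(d,B,\delta)\to e^{\rho}$.*

*(ii) If $\delta\ln d\to\infty$, then $\Pi(d,B,\delta)=d^{(1+o(1))\delta}$.*

*In particular, $\Pi(d,B,\delta)\to1$ if and only if $\delta\ln d\to0$.*

By Markov's inequality, every estimator has worst-case mean squared error at least $\alpha L(\mathcal E)^2$. Together with Theorem 4.1, this shows that the exponent in (ii) is also exact for mean squared error.

The lower bound uses a rule under which almost nothing is learned about the sign of $\tau(x_\star)$ after the first $Bd^{-(1-o(1))\delta}$ units. The rule maintains two candidate parameters and enrolls only units on which they agree. It therefore neglects one direction, and stability forces that direction to keep turning.

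To turn it, we place random codewords in blocks of nuisance coordinates. Each block becomes decodable at a scheduled time. The rule then reduces the block to one candidate for each sign, without revealing the sign. Keeping (1) requires the block sizes to grow like $t^{1/\delta}$. The $d$ coordinates therefore last while $t$ grows by a factor $d^\delta$.

The next result shows that both the new estimator and stability along the path are needed.

**Proposition 4.4.** *Let $d,B,\delta$ be as in Theorem 4.3, with $B$ a multiple of $2d$. There is a constant $c>0$ such that the following hold.*

*(i) If $\delta\sqrt d\to\infty$, then for some experiment in $\mathfrak E(d,B,\delta)$ and some law, $|u^\top(\hat\theta-\theta)|\ge c\,\delta\sqrt d\,\nu/\sqrt B$ with probability tending to one.*

*(ii) If (1) is imposed only at $t=B$ and $\delta\ge d^{-1/4}$, then the price of adaptivity is at least $c\,\delta^2d$ for large $d$.*

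The example for (i) also has nonzero bias. So the conditional unbiasedness of least squares stated by Gao et al. (2026) can fail when selection depends on outcomes, although each pseudo-outcome is unbiased.

## 5 Conclusion

Under a $\delta$-stable acquisition rule, the worst-case effective budget for pointwise CATE inference is about $Bd^{-\delta}$. An experimenter who keeps the running information matrix within $o(1/\ln d)$ of a fixed matrix may otherwise select units freely, at no first-order cost. This condition involves only the enrolled covariates, so it can be monitored during the trial.

The results have limits. They assume linear effects, and outside the efficient regime the estimator needs $\Sigma$. The lower bound is a worst case over rules, and its rule updates frequently and is not computationally efficient. We have not optimized the requirement $B\ge d^4$, and for fixed $\delta$ the two bounds differ by a factor $d^{o(1)}$.

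## A Related Work

**(i) Inference under stable designs.** Lai and Wei (1982) prove normality of least squares under stability in fixed dimension, and Gao et al. (2026) use the same mechanism for pseudo-outcomes. Praharaj and Khamaru (2025) use stability for inference in linear contextual bandits. Shen et al. (2026) allow growing dimension and require stability only in a direction determined by the target. Their remainder bound is a product of two estimation errors, which in our setting are of order $\delta$ and $\sqrt{d/B}$ without regularization. We assume stability of the whole matrix along the path, and in return need only logarithmic precision.

**(ii) The cost of adaptivity.** The self-normalized bound is due to Abbasi-Yadkori et al. (2011), and Lattimore (2023) shows that its continuous-time version cannot be improved in general. Khamaru et al. (2021) prove a lower bound of order $d\ln B$ on the scaled squared error of any estimator, with no stability restriction. Lin et al. (2023) ask for guarantees that depend on the degree of adaptivity. They obtain a factor $k\ln B$ when only $k$ coordinates are adaptive and the others are i.i.d. Theorem 4.3 gives a sharp interpolation in which every coordinate may be adaptive.

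**(iii) Techniques.** Decomposition (2), and the idea of shrinking the residual with predictable weights, come from Deshpande et al. (2018) and Khamaru et al. (2021). Our contribution is the choice of weights and its sharp analysis. The inverse gap matrix recalls the upper barrier of Batson et al. (2012). The lower bound uses soft covering (Wyner, 1975; Han and Verdú, 1993). Its decoding step is a discrete relative of stochastic localization (Eldan, 2013) with one direction projected out, as in Eldan et al. (2022).

## B Proofs

Algorithm 1 and condition (1) are equivariant under linear changes of features, and the estimator is linear in $u$. We therefore take $\Sigma=I$ and $|u|=\nu=1$ throughout.

### B.1 Proof of Theorem 4.1

Put
$$
F_t=(1+\delta)\max(t,B_0)\,I-V_t,\qquad w_0=w_1,\qquad \Psi_t=w_t^\top F_tw_t .
$$
By (1) and the monotonicity of $V_t$, we have $F_t\succeq0$ for all $t$. For $t\ge B_0$ we also have $F_t\preceq2\delta tI$.

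**Step 1: the identity $r_t=F_tw_t$.** For $t\le B_0$, we have $r_t=u-V_tw_0=F_tw_t$. For $t>B_0$, let
$$
K_t=F_{t-1}+(1+\delta)I=F_t+\phi_t\phi_t^\top .
$$
This is the matrix inverted by the algorithm, and it is positive definite. Thus $r_t=K_tw_t-\phi_t\phi_t^\top w_t=F_tw_t$. It follows that
$$
w_t=K_t^{-1}F_{t-1}w_{t-1}\qquad(t>B_0). \tag{4}
$$

**Step 2: the weights.** For $t\le B_0$, we have $\Psi_t=\Psi_{t-1}-a_t^2$. For $t>B_0$, (4) gives
$$
\Psi_t+a_t^2=w_t^\top K_tw_t=w_{t-1}^\top F_{t-1}K_t^{-1}F_{t-1}w_{t-1}\le\Psi_{t-1}.
$$
Since $\Psi_B\ge0$, we obtain
$$
\sum_{t\le B}a_t^2\le\Psi_0\le\frac1{B_0},\qquad\sum_{t>B_0}a_t^2\le\Psi_{B_0}\le\frac{2\delta}{B_0}. \tag{5}
$$

**Step 3: the residual.** Let $g=(1+\delta)/(2\delta)\le1/\delta$. For $t\ge B_0$, the matrix $K_{t+1}^{-1}F_t$ is symmetric, with eigenvalues in $[0,t/(t+g)]$. Therefore
$$
\frac{|w_B|}{|w_0|}\le\exp\Big(-\sum_{t=B_0}^{B-1}\frac g{t+g}\Big)\le\Big(\frac{B_0+g}{B+g}\Big)^{g}\le e^{g^2/B_0}\Big(\frac{B_0}B\Big)^g\le e\Big(\frac{B_0}B\Big)^g .
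$$
Hence
$$
|r_B|\le2\delta B|w_B|\le\frac{2e\delta}{1+\delta}\Big(\frac{B_0}B\Big)^{g-1}.
$$
Orthogonality of martingale increments gives
$$
\mathbb E|\hat\theta-\theta|^2\le\frac{\sigma^2\,\mathbb E\operatorname{tr}V_B}{(1-\delta)^2B^2}\le\frac{\sigma^2(1+\delta)d}{(1-\delta)^2B}. \tag{6}
$$
Using $2(g-1)=1/\delta-1$, we conclude that
$$
\mathbb ER^2\le\frac{4e^2\delta^2\sigma^2}{(1-\delta)^2B_0}\;d\Big(\frac{B_0}B\Big)^{1/\delta}.
$$
Now $d(B_0/B)^{1/\delta}\le1$ and $2e<6$, which gives the bound on $R$. The last claim follows from (2) and Minkowski's inequality. ∎

### B.2 Proof of Theorem 4.2

We use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Corollary 3.1). If a martingale difference array satisfies the conditional Lindeberg condition, and its summed conditional variances converge in probability to a constant, then its row sums converge to the centered normal law with that variance.

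Here $B_0/B\to1$ and $\delta\to0$, so $\mathbb ER^2=o(1/B)$. Let $a_t^*=u^\top\phi_t/B$. For $t\le B_0$, the weight $a_t$ equals $a_t^*$ times a deterministic factor $1+o(1)$. For the later units, (5) gives $\sum_{t>B_0}a_t^2=o(1/B)$, and (1) gives
$$
\sum_{t>B_0}(a_t^*)^2\le\frac{(1+\delta)B-(1-\delta)B_0}{B^2}=o(1/B).
$$
Thus $\sum_t(a_t-a_t^*)^2$ has a deterministic bound of order $o(1/B)$. This proves (3), with a remainder that is small in $L^2$.

Now suppose $\Sigma$ is unknown, and put $\hat\Sigma=V_b/b$. Then $\|\hat\Sigma-I\|\le\delta$, and for $t\ge B/2$,
$$
\Big\|\frac{V_t-V_b}{t-b}-I\Big\|\le\delta\,\frac{t+b}{t-b}=(1+o(1))\delta .
$$
So the shortened experiment is $3\delta$-stable relative to $\hat\Sigma$ over the range that Theorem 4.1 needs. We apply the preceding argument conditionally on $\mathcal F_b$.

The vector $\hat\Sigma^{-1}u/(B-b)-u/B$ is $\mathcal F_b$-measurable and has norm $o(1/B)$. The first $b$ terms of (3) have variance $o(1/B)$. Hence (3) holds again. Normality follows from the martingale central limit theorem. ∎

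### B.3 The upper bound in Theorem 4.3

Since $B_0\ge B/d\ge d^3$ for large $d$, Theorem 4.1 applies. Markov's inequality then gives $\Pi\le C(\alpha,\bar\delta)\,d^\delta$, which suffices for (ii).

In case (i), $\delta\to0$ and $B_0/B\to e^{-\rho}$, so $R=o_P(B^{-1/2})$. The conditional variance $Q=\sum_ta_t^2\sigma_t^2\le1/B_0$ may be random. We add noise to make the total variance deterministic. Define
$$
\hat Q=\sum_ta_t^2(\widetilde Y_t-\phi_t^\top\hat\theta)^2,\qquad\hat\tau'=\hat\tau+(1/B_0-\hat Q)_+^{1/2}\,\xi,
$$
where $\xi$ is an independent standard normal variable.

By (4), $|w_t|\le1/B_0$, so $a_t^2\le4d/B_0^2$. The martingale $\sum_ta_t^2(\varepsilon_t^2-\sigma_t^2)$ therefore has second moment $O(d/B^3)$. By (6),
$$
\mathbb E\sum_ta_t^2\big(\phi_t^\top(\hat\theta-\theta)\big)^2=O(d^2/B^2)=o(1/B).
$$
Hence $\hat Q-Q=o_P(1/B)$, and
$$
\hat\tau'-\tau(x_\star)=\sum_ta_t\varepsilon_t+(1/B_0-Q)^{1/2}\xi+o_P(B^{-1/2}).
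$$
Write $\xi$ as a normalized sum of $B$ independent normal variables. The first two terms then form a martingale whose total conditional variance is exactly $1/B_0$. The Lindeberg condition holds because $B_0\max_ta_t^2\to0$.

Thus $\sqrt{B_0}(\hat\tau'-\tau(x_\star))\Rightarrow\mathcal N(0,1)$ along every sequence of experiments and laws. The convergence is therefore uniform, and $\limsup\Pi\le e^\rho$. ∎

### B.4 A family of hard instances

Write $\theta=\vartheta/\sqrt B$ and take $u=e_1$. All features below have norm at most $2\sqrt d$, and all parameters satisfy $|\vartheta|^2\le2d^2$. Since $B\ge d^4$, we have $|\tau|\le1/2$ for large $d$.

**Outcomes and the log.** Outcomes are binary and units are independent. Give each unit a historical treatment $T^{\rm obs}$ by a fair coin, and let $Y(T^{\rm obs})$ be an independent fair coin. Let the other potential outcome satisfy
$$
\mathbb E[Y(1)\mid X,T^{\rm obs}=0]=\tfrac12+\tau(X),\qquad\mathbb E[Y(0)\mid X,T^{\rm obs}=1]=\tfrac12-\tau(X).
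$$
The variable $T^{\rm obs}$ is recorded only for units in the log. The law of the log does not depend on $\theta$, so we may discard it.

In the trial, the two arms have means $(1\pm\tau)/2$. The pseudo-outcome $\widetilde Y_t=(2T_t-1)(2Y_t-1)$ is a random sign with mean $\phi_t^\top\vartheta/\sqrt B$, conditionally independent of $T_t$. The data thus reduce to the features and these signs.

Our rules have finitely many possible histories, so they use finitely many feature vectors. We take a pool with $B$ units for each of them.

**Delivering information.** We call $B^{-1}\sum\phi_t\phi_t^\top$ the *information* of a set of units. Any matrix $A\succeq0$ can be delivered as the information of at most
$$
\frac{B\operatorname{tr}A}{4d}+d \tag{7}
$$
units with features in the range of $A$. For each positive eigenvalue $\ell$, use $\lceil\ell B/(4d)\rceil$ copies of a suitably scaled eigenvector. Unused places in the schedule are filled by units with feature zero.

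**Reduction to testing.** Suppose two priors have $\vartheta_1=h$ and $\vartheta_1=-h$, and induce data laws $P^+$ and $P^-$. Then
$$
\mathrm{TV}(P^+,P^-)<1-2\alpha\quad\Longrightarrow\quad L(\mathcal E)\ge h/\sqrt B. \tag{8}
$$
Indeed, the sign of an estimator with smaller half-length would be a test with both errors at most $\alpha$.

### B.5 Decoding without revealing the sign

The next lemma reduces a block of coordinates to two distant candidates, while giving almost no evidence about which one is true.

**Lemma B.1 (Two candidates).** *Fix $\mu\in(0,1/200]$ and put $\kappa^2=\mu^2/8$. There is a constant $C=C(\mu)$ with the following property. Let $C\le n\le d$, $s\in[1/d,2]$, $\zeta\in[1/d,1]$ and $B\ge d^4$. Consider a block of $n$ coordinates and a fixed list of initial units. Suppose that their features are multiples of coordinate vectors of the block, with total information $sI_n$.*

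*Then there are sets $\mathcal C^+,\mathcal C^-\subset\{\pm\kappa/\sqrt s\}^n$ and a rule that enrolls at most $\zeta sBn/(2d)$ further units and outputs $c^+\in\mathcal C^+$ and $c^-\in\mathcal C^-$. The further features are supported on the block, have norm at most $\sqrt d$, and always have total information at most $\zeta sI_n$.*

*Let $Z$ be the data from all these units. Let $\mathbb P^\pm$ be the law under which the block's coefficient vector $c$ is uniform on $\mathcal C^\pm$. Then:*

*(a) $\mathrm{TV}(\mathbb P^+_Z,\mathbb P^-_Z)\le Cn^{-1/3}$;*

*(b) $\mathbb P^\pm(c\ne c^\pm)\le C\zeta^{-1}n^{-1/3}$;*

*(c) $(1-\mu)\,2\kappa^2n/s\le|c^+-c^-|^2\le(1+\mu)\,2\kappa^2n/s$.*

**Proof.**

**Step 1: codebooks just above capacity.** Let $Z^0$ be the data from the initial units. First let $c$ be uniform on the whole cube $\{\pm\kappa/\sqrt s\}^n$, and let $q$ be the resulting law of $Z^0$. Define
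$$
\imath(c,Z^0)=\ln\frac{p(Z^0\mid c)}{q(Z^0)},\qquad \mathcal I=\mathbb E\,\imath .
$$
A sign with mean $x$ has Kullback–Leibler divergence at most $x^2$ from a fair sign. Mutual information is at most the average divergence from any fixed law, so $\mathcal I\le\kappa^2n$.

The variable $\imath$ is a sum of $n$ independent terms, one for each coordinate. Each term is at most $\ln2$, and falls below $-x$ with probability at most $e^{-x}$. Hence $\operatorname{Var}\imath\le3n$.

Now draw two independent codebooks, each with $M=\lceil\exp(\mathcal I+n^{2/3})\rceil$ independent uniform words. We need three properties, for large $n$.

*Near orthogonality.* By Hoeffding's inequality, all pairs among the $2M$ normalized words have inner product at most $\mu$ in absolute value, except with probability $4M^2e^{-\mu^2n/2}$. This tends to zero, because $2\mathcal I\le\mu^2n/4$.

*Closeness to $q$.* For one codebook, the likelihood ratio of $Z^0$ with respect to $q$ is $M^{-1}\sum_je^{\imath(c_j,Z^0)}$. Split its terms according to whether $\imath\le\mathcal I+n^{2/3}/2$. For each value of $Z^0$, the first part has variance at most $e^{-n^{2/3}/2}$ over the codebook. The second part has expected total mass $\mathbb P(\imath>\mathcal I+n^{2/3}/2)\le12n^{-1/3}$. So the expected total variation distance from $q$ is at most
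$$
\tfrac12e^{-n^{2/3}/4}+12n^{-1/3}\le13n^{-1/3}.
$$

*Small remaining entropy.* Apply Jensen's inequality to the $M-1$ false words. The expected conditional entropy of the true index, given $Z^0$, is at most
$$
\mathbb E\ln\big(1+(M-1)e^{-\imath}\big)\le\ln2+n^{2/3}+\sqrt{3n}\le2n^{2/3}.
$$

By Markov's inequality and a union bound, we can fix nearly orthogonal codebooks such that
$$
\mathrm{TV}(\mathbb P^+_{Z^0},\mathbb P^-_{Z^0})\le130n^{-1/3},\qquad H^\pm(c\mid Z^0)\le10n^{2/3}. \tag{9}
$$
Near orthogonality gives (c).

**Step 2: the rule.** Take $N=\lfloor\zeta sBn/(2d)\rfloor$ further steps. At each step, let $m^\pm$ be the current posterior mean of $c$ under $\mathbb P^\pm$. Let $J$ be the orthogonal projection of $\mathbb R^n$ onto $(m^+-m^-)^\perp$. Enroll a unit with feature $\sqrt d\,Je_i$, where $i$ is uniform on the block. At the end, let $c^\pm$ be the posterior mode under $\mathbb P^\pm$. We enforce the information cap in Step 5.

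Each feature is orthogonal to $m^+-m^-$. So the next sign has the same conditional mean, and hence the same conditional law, under $\mathbb P^+$ and $\mathbb P^-$. These steps leave the total variation distance unchanged, which proves (a).

**Step 3: the projection preserves information within each codebook.** We treat $\mathbb P^+$, since the other case is symmetric. Normalize all words to unit length. Write $x_j$ for the words of $\mathcal C^+$ and $\pi_j$ for their posterior weights, with $\pi_1$ the largest. Let $\Gamma$ be their posterior covariance. We claim that
$$
\operatorname{tr}(J\Gamma J)\ge(1-\pi_1)/100. \tag{10}
$$

Suppose first that $\pi_1\le1/4$. The matrix $S=\sum_j\pi_jx_jx_j^\top$ has trace one. Its norm equals that of the Gram matrix $(\sqrt{\pi_i\pi_j}\,x_i^\top x_j)_{i,j}$, and so is at most $1/4+\mu$. Subtracting the mean lowers the trace by at most $\|S\|$, and so does projecting out one direction. Hence $\operatorname{tr}(J\Gamma J)\ge1/2-2\mu$.

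Suppose instead that $\pi_1>1/4$. Let $\Delta$ be the difference of the two posterior means in the normalized scale, and put $b_j=\Delta^\top x_j$. Near orthogonality gives $|b_j-\pi_j|\le2\mu$. For $j\ne1$, the vector $b_jx_1-b_1x_j$ is orthogonal to $\Delta$ and has norm at most $1+4\mu$. Its inner product with $x_1-x_j$ is
$$
(b_1+b_j)(1-x_1^\top x_j)\ge(1/4-4\mu)(1-\mu).
$$
Hence $|J(x_1-x_j)|\ge1/5$. It follows that
$$
\operatorname{tr}(J\Gamma J)=\sum_{i<j}\pi_i\pi_j|J(x_i-x_j)|^2\ge\frac{\pi_1(1-\pi_1)}{25},
$$
which proves (10).

**Step 4: decoding.** Two signs with means $x$ and $y$ have divergence at least $(x-y)^2/2$, by Pinsker's inequality. Given the past, one step therefore has mutual information with $c$ of at least
$$
\frac d{2nB}\cdot\frac{\kappa^2n}s\operatorname{tr}(J\Gamma J)\ge\frac{\kappa^2d}{200\,sB}(1-\pi_1).
$$
The Bayes error $\mathbb E^+(1-\pi_1)$ is nonincreasing over the steps, and its final value is $\mathbb P^+(c\ne c^+)$. Also $N\ge\zeta sBn/(4d)$. The chain rule and (9) give
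$$
\frac{\kappa^2\zeta n}{800}\,\mathbb P^+(c\ne c^+)\le10n^{2/3}.
$$
This proves (b) for the rule without the cap.

**Step 5: the information cap.** The conditional expected information of one step is $dJ/(nB)$. These expectations sum to at most $(\zeta s/2)I_n$. The centered sum is a matrix martingale whose expected squared Frobenius norm is at most $Nd^2/B^2$. By Chebyshev's inequality, the total information violates the cap $\zeta sI_n$ with probability at most $2d^2/(\zeta sB)\le2/(\zeta d)$.

We stop the rule just before any unit that would violate the cap. This preserves (a) and (c), and adds at most $2/(\zeta d)$ to the error in (b). ∎

### B.6 The lower bound in Theorem 4.3

Fix $z'\in(0,z)$. We use the following consequence of the central limit theorem. For $N_0\to\infty$ independent signs, the laws with common mean $z'/\sqrt{N_0}$ and with common mean $-z'/\sqrt{N_0}$ have total variation distance tending to
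$$
2\Phi(z')-1<1-2\alpha. \tag{11}
$$

If $\delta\ln d\to0$, cycle through the features $\sqrt d\,e_1,\dots,\sqrt d\,e_d$. This design has $\|V_t/t-I\|\le d/t\le\delta$ for $t\ge B/d$. Taking $\vartheta=\pm z'e_1$ in (8) and letting $z'\uparrow z$ gives $\liminf\Pi\ge1$.

From now on, assume that $\delta\ln d$ is bounded away from zero.

**Step 1: parameters and priors.** Fix $\eta\in(0,1/10]$ and set
$$
\gamma=\eta\delta,\qquad\delta_1=\delta-4\gamma,\qquad\mu=\frac{\eta^2}4,
$$
$$
\Lambda=\frac{2\delta_1+\gamma}{2\delta_1-\gamma}=\frac{2-7\eta}{2-9\eta},\qquad\lambda=(1+\eta^2)\Lambda .
$$
Then $\Lambda>1+\eta>1+\gamma$ and $\ln\lambda=\eta+O(\eta^2)$. Define
$$
m=\Big\lfloor\frac{(1-2\eta)\ln d}{\ln\lambda}\Big\rfloor,\qquad f_k=(1+\gamma)^{k-m},\qquad s_k=(1+\delta_1)f_k,\qquad n_k=\lceil d^\eta\lambda^{k-1}\rceil .
$$
For large $d$, we have $\sum_{k=1}^mn_k=O(d^{1-\eta})$ and
$$
d^{(1-O(\eta))\delta}\le1/f_0\le d, \tag{12}
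$$
where the constant in $O(\eta)$ is absolute.

Choose disjoint blocks of sizes $n_1,\dots,n_m$ among the coordinates $2,\dots,d$. Block $k$ uses the codebooks $\mathcal C_k^\pm$ of Lemma B.1, with $s=s_{k-1}$ and $\zeta=\gamma/2$.

Under the prior with sign $\pm$, set $\vartheta_1=\pm h$, where $h=z'/\sqrt{s_0}$. The blocks are independent, and block $k$ is uniform on $\mathcal C_k^\pm$. All other coordinates are zero. Then $|\vartheta|^2\le(z^2+d)/s_0\le2d^2$, as required in Appendix B.4.

**Step 2: the acquisition rule.** There are stages $0,\dots,m$, and stage $k$ ends at unit $\lfloor f_kB\rfloor$.

Stage $0$ makes $N_0=\lfloor f_0B/d\rfloor$ cycles through the coordinate vectors, scaled to give information $s_0I$. Put $v_0=2he_1$ and $G_0=0$.

Each stage $k\ge1$ has two parts.

1. Run the rule of Lemma B.1 on block $k$, using only that block's own data. Put $\Delta_k=c_k^+-c_k^-$, viewed in $\mathbb R^d$, and $v_k=v_{k-1}+\Delta_k$.
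2. Define
$$
y_k=(G_{k-1}+\gamma s_{k-1}I)v_k,\qquad\beta_k=v_k^\top y_k,\qquad G_k=y_ky_k^\top/\beta_k,
$$
and deliver the information $A_k=G_{k-1}+\gamma s_{k-1}I-G_k$.

The Cauchy–Schwarz inequality gives $A_k\succeq0$, and $A_kv_k=0$ by construction.

Call coordinate $1$ and blocks $1,\dots,k$ *active* at stage $k$. The matrices $G_{k-1}$ and $G_k$ are supported on the active coordinates. On the remaining coordinates, $A_k$ equals $\gamma s_{k-1}I$, and we deliver this part along coordinate vectors. Block $k$ therefore reaches its decoding step with a fixed list of coordinate-vector features and information exactly $s_{k-1}I$. This is what Lemma B.1 requires.

At the end of stage $k$, the total information is
$$
s_kI-G_k+D_k,\qquad0\preceq D_k\preceq\gamma f_kI. \tag{13}
$$
Here $D_k$ collects the information from the decoding steps, which act on disjoint blocks.

**Step 3: the deficit $G_k$ stays small.** We show that, on every history,
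$$
\|G_k\|\le2\delta_1f_k. \tag{14}
$$
Set $y_0=0$ and $\beta_0=0$. The vector $\Delta_k$ is supported on a new block, so $G_{k-1}v_k=y_{k-1}$ and $y_{k-1}^\top v_k=\beta_{k-1}$. Hence $y_k=y_{k-1}+\gamma s_{k-1}v_k$, and
$$
\beta_k=\beta_{k-1}+\gamma s_{k-1}|v_k|^2,\qquad|y_k|^2=|y_{k-1}|^2+\gamma s_{k-1}(\beta_{k-1}+\beta_k). \tag{15}
$$

We use an elementary fact, proved by induction. Let $K>1$, and let $(x_k)$ be a nonnegative sequence whose first increment is at least $(K-1)x_0$. If each later increment is at least $K$ times the previous one, then $x_k\ge Kx_{k-1}$ for all $k$.

Since $(1+\mu)/(1-\mu)<1+\eta^2$, Lemma B.1(c) gives, for large $d$,
$$
|\Delta_{k+1}|^2\ge\frac\Lambda{1+\gamma}|\Delta_k|^2 .
$$
Moreover, $|v_k|^2=|v_{k-1}|^2+|\Delta_k|^2$ and $|\Delta_1|^2/|v_0|^2\to\infty$. The fact then yields $|v_{k+1}|^2\ge\Lambda(1+\gamma)^{-1}|v_k|^2$.

Since $s_k=(1+\gamma)s_{k-1}$, the increments of $\beta_k$ in (15) grow by a factor of at least $\Lambda$. A second use of the fact gives $\beta_k\ge\Lambda\beta_{k-1}$. By the definition of $\Lambda$, this says
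$$
\gamma(\beta_{k-1}+\beta_k)\le2\delta_1(\beta_k-\beta_{k-1}).
$$
Add the inequality $\delta_1\gamma(\beta_{k-1}+\beta_k)\le2\delta_1\gamma\beta_k$ and multiply by $f_{k-1}$. By (15), we obtain
$$
|y_k|^2-|y_{k-1}|^2\le2\delta_1(f_k\beta_k-f_{k-1}\beta_{k-1}).
$$
Summing gives $|y_k|^2\le2\delta_1f_k\beta_k$, which is (14).

**Step 4: the experiment belongs to $\mathfrak E(d,B,\delta)$.** Stage $k$ has $\gamma f_{k-1}B+O(1)$ places, which is much more than $d$. Decoding uses a fraction $O(n_k/d)=o(1)$ of them. Since $G_{k-1}$ has rank at most one, (14) gives
$$
\operatorname{tr}A_k\le\gamma f_{k-1}(2d+2/\eta).
$$
By (7), delivering $A_k$ uses a fraction of at most $1/2+o(1)$. So the schedule fits.

By (13) and (14), the information at the end of stage $k$ lies between $(1-\delta_1)f_kI$ and $(1+\delta_1+\gamma)f_kI$. Information increases with time, and $f_k/f_{k-1}=1+\gamma$. Throughout stages $1,\dots,m$, the eigenvalues of $V_t/t$ therefore lie in
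$$
\Big[\frac{1-\delta_1}{1+\gamma},\ (1+\delta_1+\gamma)(1+\gamma)\Big]\subset[1-\delta+\gamma,\ 1+\delta-\gamma],
$$
up to rounding errors of order $d^{-2}=o(\gamma)$. In stage $0$, we have $V_t/t=(1+\delta_1)I+O(d^{-2})$ for $t\ge B/d$. Hence (1) holds on every history.

**Step 5: the sign stays hidden.** Let $Z_0$ be the stage-$0$ data on coordinate $1$. For $k\ge1$, let $Z_k$ be block $k$'s own data, as in Lemma B.1. Under either prior, $Z_0,\dots,Z_m$ are independent.

Define the two candidates
$$
\hat\vartheta^\pm=(\pm h,c_1^\pm,\dots,c_m^\pm,0).
$$
Every other unit has a feature $\phi$ determined by $Z_1,\dots,Z_m$. Either $\phi$ is supported on the unused coordinates, or it is supported on the active coordinates of some stage $k$ and is orthogonal to $v_k$. In both cases,
$$
\phi^\top\hat\vartheta^+=\phi^\top\hat\vartheta^- .
$$

Given $(Z_0,\dots,Z_m)$, simulate the signs of these other units with mean $\phi^\top\hat\vartheta^+/\sqrt B$. This simulation does not use the sign of the prior. It can be coupled to agree with the real data whenever every block is decoded correctly, that is, whenever $\vartheta=\hat\vartheta^\pm$ under the prior with sign $\pm$. Lemma B.1(a) and (b) therefore give
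$$
\mathrm{TV}(P^+,P^-)\le\mathrm{TV}(P^+_{Z_0},P^-_{Z_0})+O\big(m\gamma^{-1}d^{-\eta/3}\big).
$$
Both $m$ and $1/\gamma$ are $O(\ln d)$, so the last term tends to zero. The data $Z_0$ consist of $N_0$ signs with mean $\pm z'/\sqrt{N_0}$. By (11), $\mathrm{TV}(P^+,P^-)<1-2\alpha$ for large $d$.

**Step 6: conclusion.** By (8) and (12),
$$
\Pi(d,B,\delta)\ge\frac{h^2}{z^2}\ge\Big(\frac{z'}z\Big)^2\,\frac{d^{(1-O(\eta))\delta}}{1+\delta}.
$$
Let $d\to\infty$, and then let $\eta\downarrow0$ and $z'\uparrow z$. In case (i), $\delta\to0$, so $\liminf\Pi\ge e^\rho$. In case (ii), $\liminf\ln\Pi/(\delta\ln d)\ge1$.

Together with Appendix B.3, this proves (i) and (ii). The final assertion of the theorem follows by passing to subsequences. ∎

### B.7 Proof of Proposition 4.4

**(i)** Take $\theta=0$ in the family of Appendix B.4. For the first $B/2$ units, cycle through the features $\sqrt d\,e_i$. Let $S'$ be the sum $\sum_{t\le B/2}\phi_t\widetilde Y_t$ with its first coordinate set to zero. Let $g=S'/|S'|$, or $g=e_2$ if $S'=0$. In the second half, continue the cycle with $\sqrt d\,(e_1+\delta g)$ in place of $\sqrt d\,e_1$.

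For $t\ge B/d$ and large $d$,
$$
\|V_t/t-I\|\le(\delta+\delta^2)/2+O(d^{-2})\le\delta .
$$
At the end of the experiment,
$$
V_B/B=I+\tfrac\delta2(e_1g^\top+ge_1^\top)+\tfrac{\delta^2}2gg^\top .
$$
With $S=\sum_{t\le B}\phi_t\widetilde Y_t$, inversion in the plane of $e_1$ and $g$ gives
$$
\sqrt B\,\hat\theta_1=\frac{(1+\delta^2/2)\,e_1^\top S-(\delta/2)\,g^\top S}{(1+\delta^2/4)\sqrt B}.
$$
Both $e_1^\top S$ and $g^\top S-|S'|$ have mean zero and variance $O(B)$. The law of large numbers gives $|S'|=(1+o_P(1))\sqrt{Bd/2}$. This proves (i), and also shows that $\mathbb E\hat\theta_1<0$.

**(ii)** Apply Lemma B.1 to coordinates $2,\dots,d$, with $\mu=1/200$, $s=1$ and $\zeta=\delta/2$. Give the two priors first coordinates $\pm h$, where $h=\delta\kappa\sqrt{d-1}/8$. Put
$$
\Delta=c^+-c^-,\qquad\psi=e_1-2h\Delta/|\Delta|^2,
$$
and deliver the information $\psi\psi^\top$. By (7), the whole experiment fits within $B$ units.

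Lemma B.1(c) gives $|\psi-e_1|\le\delta/4$. Hence
$$
\|V_B/B-I\|\le\delta/2+\delta/4+\delta^2/16\le\delta .
$$
The vector $\psi$ is orthogonal to $2he_1+\Delta$, which is the difference of the two candidates. The coupling in Step 5 of Appendix B.6 gives $\mathrm{TV}(P^+,P^-)=O(\delta^{-1}d^{-1/3})\to0$. By (8), the price is at least $h^2/z^2\ge c\,\delta^2d$. ∎
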